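# The quantum memory cost of predicting Pauli observables on demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few copies of an $n$-qubit state suffice to predict $M$ Pauli observables, even when the observables arrive one at a time and are chosen adaptively. For error $\epsilon$ and failure probability $\delta$, the algorithm of Huang, Lewis, Huang and Preskill holds $\mathcal O(\log(M/\delta)/\epsilon^2)$ whole copies in quantum memory while it waits for queries. We prove a matching lower bound for $\epsilon\le1/5$, $\delta\le1/3$ and $M\le n/2$. A mechanism that uses at most $cn$ copies, for a small constant $c$, must either hold $\Omega(n\log(M/\delta)/\epsilon^2)$ qubits between queries or consume $\Omega(M\log(M/\delta)/\epsilon^2)$ copies, the cost of measuring every observable separately. Classical storage and collective processing are unrestricted, and the queries may be commuting and non-adaptive. The proof shows that, on the hard states, every bounded quantum memory can be simulated by a mixture of binary linear codes across the copies. Some restriction on the error is necessary: at $\epsilon=4/5$, we answer $M$ adaptive queries with $\mathcal O(\sqrt M)$ copies and only $n$ qubits of memory.

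## I. Introduction

A quantum experiment is often run before all the questions about it are known. For local observables, classical shadows allow us to measure now and choose the observables later [2]. For general Pauli observables $P\in\{I,X,Y,Z\}^{\otimes n}$, Huang, Kueng and Preskill gave a two-part algorithm [3]. Bell measurements on pairs of copies of $\rho$ produce a classical record that predicts the magnitudes $|\operatorname{tr}(P\rho)|$. A second batch of copies is kept unmeasured, and a gentle majority measurement on it supplies each sign. Huang, Lewis, Huang and Preskill [1] made this algorithm safe against adaptively chosen observables. At fixed accuracy they use $\mathcal O(\sqrt M)$ copies for $M$ queries, which is optimal for large systems.

The second batch is expensive in a way that sample complexity does not record. It occupies
$$\mathcal O\!\left(n\log(M/\delta)/\epsilon^2\right)\tag{1}$$
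qubits, which must stay coherent until the last question has been asked. One might hope to process many copies jointly, move most of their information into a classical record, and keep a much smaller quantum state. This leads to our question:

> *How many qubits must be kept in order to predict Pauli observables that have not yet been chosen?*

When the list is known in advance, measuring two copies at a time already achieves $\mathcal O(\log M)$ samples at fixed accuracy [4, 5], and polylogarithmic cost is possible in polynomial time [6]. Accordingly, the known memory barriers for Pauli estimation at fixed accuracy concern memories of at most one copy [4, 7, 8]. Larger batches can be necessary for other observables [6, 9]. Recent results on adaptive prediction sharpen the number of copies and leave memory unrestricted [10, 11]. Storage until a measurement is announced has been studied for state discrimination [12] and for compression that preserves expectation values [13]. Limitations of measuring first appear in [14]. To our knowledge, no earlier result rules out $\mathcal O(n)$ qubits in place of (1).

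We obtain three results.

1. For $\epsilon\le1/5$ and $M\le n/2$, the memory (1) is optimal among mechanisms that receive at most $cn$ copies before the queries begin. With less memory, even a mechanism that may draw its copies later cannot beat separate measurement of each observable by more than a constant factor.
2. At $\epsilon=4/5$, a memory of $n$ qubits suffices for any number of adaptive queries, with $\mathcal O(\sqrt M)$ copies.
3. The $\epsilon^{-4}$ cost of Bell sampling is optimal for magnitudes among all collective measurements made on at most $cn$ copies before the queries arrive.

A cap of order $n$ on the number of copies is unavoidable at fixed accuracy, since $\mathcal O(n/\epsilon^4)$ copies yield a classical table of all Pauli expectation values [3]. Our main tool is a normal form for arbitrary quantum memories, which turns these lower bounds into questions about binary linear codes.

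## II. The Bounded-Memory Model

We use the game of [1] between a classical *analyst* and a quantum *mechanism*, and limit what the mechanism stores. The mechanism works in stages $0,1,\dots,M$. Stage $0$ precedes all queries. Stage $t\ge1$ begins with a Pauli query $P_t$ and ends with an answer $\hat o_t$.

Within a stage, the mechanism may draw fresh copies of $\rho$, deciding adaptively when to stop. It may apply any quantum operation, with unlimited workspace. Between stages it keeps at most $q$ qubits and a classical string of any length. On every run it draws at most $N$ copies in total, and at most $N_{\rm late}\le N$ copies after stage $0$. The model of [1] has $N_{\rm late}=0$ and no limit on $q$.

The mechanism is *$(\epsilon,\delta)$-accurate* if, for every state and every analyst, all answers satisfy $|\hat o_t-\operatorname{tr}(P_t\rho)|\le\epsilon$ with probability at least $1-\delta$. A *non-adaptive* analyst reveals a fixed list one entry at a time.

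### A. Storing parities of copies

There are more ways to use a memory than to store copies. For $u\in\mathbb F_2^N$, write $P^u=P^{u_1}\otimes\cdots\otimes P^{u_N}$. If measuring $P$ on every copy would give outcomes $(-1)^{z_1},\dots,(-1)^{z_N}$, then $P^u$ measures the parity $u\cdot z$. When $u\cdot v=0$, the operators $P^u$ and $Q^v$ commute for all Paulis $P,Q$.

For a subspace $W\subseteq\mathbb F_2^N$, define
$$r(W)=\dim W-\dim(W\cap W^\perp),$$
the rank of the dot product on $W$. The operators $P^u$ with $u\in W\cap W^\perp$ can be measured at once, for all $P$. The remaining operators with $u\in W$ then act on $n\,r(W)$ logical qubits. By storing these qubits, a mechanism can later learn the coset $z+W^\perp$ for any requested $P$.

Storing one copy corresponds to $W=\langle e_1\rangle$, which has rank one. A Bell measurement corresponds to $W=\langle e_1+e_2\rangle$, which has rank zero. Quantum error-correcting codes give rank-one subspaces that combine arbitrarily many copies. A lower bound has to cover all of these strategies.

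## III. Main Results

Throughout, $c>0$ is a sufficiently small absolute constant.

### A. The memory lower bound

**Theorem 1 (Memory–sample tradeoff).** *Let $0<\epsilon\le1/5$, $0<\delta\le1/3$ and $1\le M\le n/2$. Every $(\epsilon,\delta)$-accurate mechanism for $M$ Pauli queries with $N\le cn$ satisfies*
$$\frac qn+\frac{N_{\rm late}}M\ \ge\ \frac{c\ln(M/\delta)}{\epsilon^2}.$$
*This holds even if accuracy is required only for non-adaptive lists of commuting observables.*

For $N_{\rm late}=0$ this matches (1) in all four parameters. If $M>n/2$, the theorem applies to the first $\lfloor n/2\rfloor$ queries. The memory bound for $N_{\rm late}=0$ therefore has the same order whenever $M\le\operatorname{poly}(n)$.

**Corollary 1 (Memory threshold).** *Fix $0<\epsilon\le1/5$ and $\delta=1/3$. Let $M\ge2$ and $n\ge2M\log_2M$. There are absolute constants $c_1,C_1>0$ such that the optimal number of copies against adaptive analysts, with late copies allowed, is*
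$$N=\begin{cases}\Theta_\epsilon(M\log M)&\text{if } q\le c_1n\ln(M)/\epsilon^2,\\ \Theta_\epsilon(\sqrt M)&\text{if } q\ge C_1n\ln(M)/\epsilon^2.\end{cases}$$
*Against non-adaptive analysts, the first line is unchanged and the second becomes $\mathcal O_\epsilon(\log M)$.*

For non-adaptive analysts, a constant-factor change in memory thus changes the sample cost exponentially.

### B. Coarse accuracy

**Theorem 2 (One logical copy).** *For all $n$ and $M$, there is a $(4/5,1/3)$-accurate mechanism for $M$ adaptive Pauli queries with $q=n$, $N_{\rm late}=0$ and $N=\mathcal O(\sqrt M)$. Conversely, let $\epsilon<1$ and $0<\gamma<1$. An $(\epsilon,1/3)$-accurate mechanism with $q<(1-\gamma)n$ and $N_{\rm late}=0$ needs $N\ge\gamma n/2-5$, even for one query.*

### C. Magnitudes

**Theorem 3 (Optimality of Bell sampling).** *Let $0<\epsilon\le1/5$, $0<\delta\le1/3$ and $1\le M<4^n$. Suppose a mechanism with $q=0$, $N_{\rm late}=0$ and $N\le cn$ predicts all magnitudes $|\operatorname{tr}(P_t\rho)|$ to error $\epsilon$, with probability at least $1-\delta$, for every state and non-adaptive list. Then $N\ge c\ln(M/\delta)/\epsilon^4$.*

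This matches the upper bound of [3]. Earlier $\epsilon^{-4}$ lower bounds allow the list to be known in advance, but limit the number of copies measured jointly [4, 6].

### D. A normal form for quantum memories

Put $d=2^n$. For a Pauli $P\ne I$ and $z\in\mathbb F_2^N$, define the state
$$\tau_{P,z}=\bigotimes_{j=1}^N\frac{I+(-1)^{z_j}P}{d}=d^{-N}\sum_{u\in\mathbb F_2^N}(-1)^{u\cdot z}P^u.\tag{2}$$
A *$q$-qubit encoder* is a channel $\mathcal E$ from $N$ registers of $n$ qubits to a classical string and $q$ qubits. If a uniformly random $P\ne I$ is revealed after encoding, the resulting view is
$$\mathcal V(z)=\mathbb E_{P\ne I}\ |P\rangle\langle P|\otimes\mathcal E(\tau_{P,z}).$$

**Theorem 4 (Normal form).** *Let $\mathcal E$ be a $q$-qubit encoder and $0<\gamma<1$. There are a distribution $\pi$ on subspaces $W\subseteq\mathbb F_2^N$ with $r(W)\le q/((1-\gamma)n)$, and states $\sigma_{W,\xi}$ indexed by the cosets $\xi$ of $W^\perp$, such that for every $z$,*
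$$\tfrac12\Big\|\mathcal V(z)-\mathbb E_{W\sim\pi}\,\sigma_{W,\,z+W^\perp}\Big\|_1\le5\cdot2^{N-\gamma n/2}.$$

On these inputs, and when the error is small, an arbitrary encoder reveals no more than a random strategy from Section II A with $q/(1-\gamma)$ qubits.

## IV. Proof Ideas

### A. From memories to codes

Each Kraus operator of the encoder has rank at most $2^q$. We find a subspace $W$ and split off a piece of the Kraus operator that is almost insensitive to every parity outside $W$. Invariance under all $P^u$ with $u\in W$ requires $2^{nr(W)}$ dimensions, which bounds $r(W)$. Repeating the step decomposes the whole encoder.

The greedy choice of $W$ is an operator analogue of the density-restoring partition in communication complexity [15]. Self-orthogonal codes across copies also arise in the commutant of the Clifford group [16].

### B. Codes of small rank reveal little about a weak sign

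For the state $(I\pm\mu P)/d$, the bits of $z$ are independent with bias $\pm\mu$. We show that the two laws of $z+W^\perp$ have relative entropy $\mathcal O(r(W)\mu^2)$ when $\mu\le0.22$, however large $N$ is.

We regard the bias as carried by a random subset of the coordinates. If that subset supports no odd-weight word of $W$, the bias can be reversed without changing the coset. A collision argument shows that a random set of density $1/4$ has this property with probability at least $2^{-r(W)}$. A coupling in the style of Marton [17] then shows that a slightly sparser random set has it after $\mathcal O(r(W))$ deletions on average. Only the deleted coordinates contribute to the relative entropy.

### C. Distilling a strong sign

For large bias, $z$ is a noisy version of the all-zero or all-one word. A Calderbank–Shor–Steane code with one logical qubit can correct this noise [18], much as in magic state distillation [19]. The same code works for every $P$, so the encoding can precede the queries.

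## V. Outlook

Several questions remain open. At what accuracy between $1/5$ and $4/5$ does a single logical copy become sufficient? Does the memory continue to grow as $n\log M$ for superpolynomial $M$? How far can the cap $N\le cn$ be raised as $\epsilon\to0$? Finally, our hard queries typically have weight proportional to $n$, and the tradeoff for intermediate weights is not determined here.

## References

1. J. Huang, L. Lewis, H.-Y. Huang, J. Preskill, *Predicting adaptively chosen observables in quantum systems*, arXiv:2410.15501.
2. H.-Y. Huang, R. Kueng, J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. 16, 1050 (2020).
3. H.-Y. Huang, R. Kueng, J. Preskill, *Information-theoretic bounds on quantum advantage in machine learning*, Phys. Rev. Lett. 126, 190505 (2021).
4. S. Chen, W. Gong, Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, arXiv:2404.19105.
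5. R. King, D. Gosset, R. Kothari, R. Babbush, *Triply efficient shadow tomography*, arXiv:2404.19211.
6. D. Li, *The one and the many: polynomial-time shadow tomography*, arXiv:2612.32995.
7. S. Chen, J. Cotler, H.-Y. Huang, J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.
8. Y. Tao, H. Shen, *Structural lower bounds for quantum property estimation with persistent memory*, arXiv:2611.05792. See also *Linear quantum memory for low-weight Pauli estimation*, arXiv:2612.50492.
9. J. Nöller, V. T. Tran, M. Gachechiladze, R. Kueng, *An infinite hierarchy of multi-copy quantum learning tasks* (2025).
10. L. Wang, B. Liu, Z. Wang, Z. Yin, *Finite-size limits of adaptive Pauli prediction*, arXiv:2610.13652.
11. S. Chen, R. O'Donnell, A. Pelecanos, J. Wright, *Online shadow tomography matching the classical bounds*, arXiv:2607.29686.
12. M. Ballester, S. Wehner, A. Winter, *State discrimination with post-measurement information*, IEEE Trans. Inf. Theory 54 (2008).
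13. A. Bluhm, L. Rauber, M. M. Wolf, *Quantum compression relative to a set of measurements*, arXiv:1708.04898.
14. C. Gyurik, R. Molteni, V. Dunjko, *Limitations of measure-first protocols in quantum machine learning* (2023).
15. M. Göös, T. Pitassi, T. Watson, *Query-to-communication lifting for BPP*, FOCS 2017.
16. D. Gross, S. Nezami, M. Walter, *Schur–Weyl duality for the Clifford group with applications*, Commun. Math. Phys. 385 (2021).
17. K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inf. Theory 32 (1986).
18. A. R. Calderbank, P. W. Shor, *Good quantum error-correcting codes exist*, Phys. Rev. A 54, 1098 (1996).
19. S. Bravyi, A. Kitaev, *Universal quantum computation with ideal Clifford gates and noisy ancillas*, Phys. Rev. A 71, 022316 (2005).
20. J. Gao, *Quantum union bounds for sequential projective measurements*, Phys. Rev. A 92, 052331 (2015).
21. D. K. Ray-Chaudhuri, R. M. Wilson, *On t-designs*, Osaka J. Math. 12 (1975).

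## Appendix A: Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The average $\mathbb E_P$ is over all $4^n$ Paulis, including $I$. The weight of a word $u$ is $|u|$.

Let $\mathcal B_\mu$ be the law of $z\in\mathbb F_2^N$ with independent bits of bias $\mathbb E(-1)^{z_j}=\mu$. For $P\ne I$, put $\rho_{P,\mu}=(I+\mu P)/d$. Then
$$\rho_{P,\mu}^{\otimes N}=\mathbb E_{z\sim\mathcal B_\mu}\tau_{P,z}.$$

Relative entropy $D$ uses natural logarithms, and $\operatorname{kl}(a\|b)$ is its value for Bernoulli parameters $a,b$. Bits with opposite biases $\pm x$ have relative entropy
$$\kappa(x)=x\ln\frac{1+x}{1-x}\le\frac{2x^2}{1-x}\le24x^2\qquad(0\le x\le11/12).$$

**Lemma 1 (Testing).** *There is an absolute $c_0>0$ with the following property. Let $0<\alpha\le1/3$. If a randomized test accepts one distribution with probability $a\ge0.55$ and a second with probability $b\le1.1\alpha$, then the relative entropy of the first with respect to the second is at least $c_0\ln(1/\alpha)$.*

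*Proof.* By data processing, the relative entropy is at least $\operatorname{kl}(a\|b)$. This is at least $2(a-b)^2>0.06$ by Pinsker's inequality. It is also at least $a\ln(1/b)-\ln2$. Use the first bound for $\alpha$ above a small constant and the second otherwise. ∎

We also use three published results.

* **Adaptive Bell sampling** [1, Appendix C.2]. For fixed $\theta,\delta>0$, a classical record obtained from $\mathcal O(\sqrt M)$ copies before any query suffices to estimate $\operatorname{tr}(P_t\rho)^2$ within $\theta$ for all of $M$ adaptive queries, with probability at least $1-\delta$.
* **Quantum union bound** [20]. If the projective measurements $\{\Pi_t,I-\Pi_t\}$ are applied in sequence to $\sigma$, they all give their first outcome with probability at least $1-4\sum_t\operatorname{tr}((I-\Pi_t)\sigma)$.
* **Ray-Chaudhuri–Wilson theorem** [21]. Let $k\le w\le N$. A family of $w$-subsets of $[N]$ in which distinct members have at most $k$ different intersection sizes has at most $\binom Nk$ members.

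## Appendix B: The normal form

Modulo phases, the operators $P^u$ with $u\in W$ generate the group $G_W=\mathbb F_2^{2n}\otimes W$. Its commutation form is the tensor product of the Pauli symplectic form and the dot product. Let $\mathcal T_W$ be the average of conjugation over $G_W$, and let $\mathcal T_u(X)=\mathbb E_PP^uXP^u$. These maps are positive, trace preserving and self-adjoint. They commute, and
$$\mathcal T_u\mathcal T_W=\mathcal T_{W+\langle u\rangle}.$$

### 1. Splitting a Kraus operator

**Lemma 2 (Invariance costs dimension).** *If $\omega\succeq0$ has rank at most $2^q$ and $W_0=W\cap W^\perp$, then*
$$\|\mathcal T_W\omega\|\le2^{q-nr(W)}\|\mathcal T_{W_0}\omega\|.$$

*Proof.* Write $W=W_0\oplus W_1$ and $r=r(W)=\dim W_1$. The commutation form is nondegenerate on $G_{W_1}$, and $G_{W_0}$ commutes with all of $G_W$. After a Clifford change of basis, there are therefore registers $A,B,C$ such that $G_{W_1}$ is the full Pauli group on the $nr$ qubits of $A$, and $G_{W_0}$ is generated by the single-qubit $Z$ operators on $B$.

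Each operator $\omega_b=\langle b|_B\,\omega\,|b\rangle_B$ has rank at most $2^q$, and
$$\mathcal T_{W_0}\omega=\sum_b|b\rangle\langle b|\otimes\omega_b,\qquad \mathcal T_W\omega=\sum_b|b\rangle\langle b|\otimes\frac{I_A}{2^{nr}}\otimes\operatorname{tr}_A\omega_b.$$
The claim follows from $\|\operatorname{tr}_A\omega_b\|\le\operatorname{tr}\omega_b\le2^q\|\omega_b\|$. ∎

For the rest of this appendix, put $\eta=2^{-\gamma n}$.

**Lemma 3 (Splitting).** *Let $K:(\mathbb C^d)^{\otimes N}\to\mathbb C^{2^q}$ be a nonzero linear map. There are a subspace $W$ with $r(W)\le q/((1-\gamma)n)$ and an orthogonal projector $\Pi$ such that $K'=K\Pi$ and $K''=K(I-\Pi)$ satisfy $\|K'\|_2^2\ge d^{-N}\|K\|_2^2$ and, for every $u$,*
$$\mathbb E_P\big\|KP^uK^\dagger-\mathbb 1[u\in W]\,K'P^uK'^\dagger-K''P^uK''^\dagger\big\|_1\le3\sqrt\eta\,\|K'\|_2^2.\tag{3}$$

*Proof.* Let $\omega=K^\dagger K$. Choose $W$ to maximize $\eta^{-\dim W}\|\mathcal T_W\omega\|$ over all subspaces. Put $\lambda=\|\mathcal T_W\omega\|$, and let $\Pi$ project onto the eigenspace of $\mathcal T_W\omega$ with eigenvalue $\lambda$.

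Comparison with $W_0=W\cap W^\perp$ gives $\lambda\ge\eta^{r(W)}\|\mathcal T_{W_0}\omega\|$. Lemma 2 then gives $2^{-\gamma nr(W)}\le2^{q-nr(W)}$, which is the rank bound.

The projector $\Pi$ commutes with $G_W$. Hence
$$\|K'\|_2^2=\operatorname{tr}(\Pi\omega)=\operatorname{tr}(\Pi\,\mathcal T_W\omega)=\lambda\operatorname{tr}\Pi\ge\lambda\ge d^{-N}\|K\|_2^2.$$
For $u\in W$, the same commutation shows that the left side of (3) is zero.

Now let $u\notin W$. Maximality gives $\|\mathcal T_u\mathcal T_W\omega\|\le\eta\lambda$. Take $J\in\{K,K'\}$. In both cases $\mathcal T_W(J^\dagger J)\preceq\mathcal T_W\omega$, since $\mathcal T_W(\Pi\omega\Pi)=\Pi(\mathcal T_W\omega)\Pi=\lambda\Pi$. Therefore
$$\mathbb E_P\|\Pi P^uJ^\dagger\|_2^2=\operatorname{tr}\big(\Pi\,\mathcal T_u(J^\dagger J)\big)=\operatorname{tr}\big(\Pi\,\mathcal T_u\mathcal T_W(J^\dagger J)\big)\le\eta\lambda\operatorname{tr}\Pi=\eta\|K'\|_2^2.$$
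Because $K'=K'\Pi$, Cauchy–Schwarz gives
$$\mathbb E_P\|K'P^uJ^\dagger\|_1\le\|K'\|_2\,\mathbb E_P\|\Pi P^uJ^\dagger\|_2\le\sqrt\eta\,\|K'\|_2^2.$$
This bounds each of the three terms in
$$KP^uK^\dagger-K''P^uK''^\dagger=K'P^uK^\dagger+(K'P^uK^\dagger)^\dagger-K'P^uK'^\dagger,$$
and proves (3). ∎

### 2. Proof of Theorem 4

**Decomposing the encoder.** We may assume that $\mathcal E(X)=\sum_y|y\rangle\langle y|\otimes K_yXK_y^\dagger$ with $\sum_yK_y^\dagger K_y=I$. Every encoder is obtained from one of this form by erasing part of $y$, and erasure does not increase trace distance.

Apply Lemma 3 to $K_y$, then to the remainder $K''$, and so on. Since $\|K\|_2^2=\|K'\|_2^2+\|K''\|_2^2$, the remainders tend to zero geometrically. We obtain pieces $K_{y,i}$ and subspaces $W_{y,i}$ with $\sum_{y,i}\|K_{y,i}\|_2^2=d^N$. Define
$$\mathcal E_W(X)=\sum_{y,i:\,W_{y,i}=W}|y\rangle\langle y|\otimes K_{y,i}XK_{y,i}^\dagger,\qquad\pi(W)=d^{-N}\operatorname{tr}\mathcal E_W(I).$$
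Each $\mathcal E_W$ is completely positive, and $\pi$ is a probability distribution on subspaces that obey the rank bound. Summing (3) over all steps gives, for every $u$,
$$d^{-N}\,\mathbb E_P\Big\|\mathcal E(P^u)-\sum_{W\ni u}\mathcal E_W(P^u)\Big\|_1\le3\sqrt\eta.\tag{4}$$

**Defining the simulating states.** By (2),
$$\tau^W_{P,z}:=\mathbb E_{v\in W^\perp}\tau_{P,z+v}=d^{-N}\sum_{u\in W}(-1)^{u\cdot z}P^u.$$
Put $\tilde\sigma_{W,z}=\mathbb E_{P\ne I}|P\rangle\langle P|\otimes\mathcal E_W(\tau^W_{P,z})$. This operator is positive and depends on $z$ only through $z+W^\perp$. Excluding $P=I$ increases the average in (4) by a factor of at most $4/3$. Summing over $u$ gives
$$\Big\|\mathcal V(z)-\sum_W\tilde\sigma_{W,z}\Big\|_1\le4\cdot2^N\sqrt\eta.\tag{5}$$

**Normalizing.** We must show that the weight of $W$ is almost independent of $z$. For $u\ne0$, let $A_u=\mathbb E_PP^u$ and $A'_u=\mathbb E_{P\ne I}P^u$, so that $\|A_u-A_u'\|\le2\cdot4^{-n}$. Then
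$$\sum_W|\operatorname{tr}\tilde\sigma_{W,z}-\pi(W)|\le\sum_{u\ne0}F_u(A'_u),\qquad F_u(A):=d^{-N}\sum_{W\ni u}|\operatorname{tr}\mathcal E_W(A)|.$$
The function $F_u$ is subadditive, and $F_u(A)\le\|A\|$ for Hermitian $A$ by positivity.

Grouping the qubits by their position within a copy gives
$$A_u=\Big(\tfrac14(I+X^u+Y^u+Z^u)\Big)^{\otimes n}.$$
There are three cases.

* If $|u|$ is odd, then $X^u,Y^u,Z^u$ anticommute pairwise. Each factor has norm $(1+\sqrt3)/4<2^{-1/2}$, so $F_u(A_u)\le2^{-n/2}$.
* If $|u|\equiv2\pmod4$, they commute and $Y^u=-X^uZ^u$. Each factor has norm $1/2$, so $F_u(A_u)\le2^{-n}$.
* If $|u|\equiv0\pmod4$, each factor is $(I+X^u)(I+Z^u)/4$. Thus $A_u$ is a projector of trace $4^{-n}d^N$. Every trace in $F_u(A_u)$ is nonnegative, so (4) gives $F_u(A_u)\le d^{-N}\operatorname{tr}\mathcal E(A_u)+3\sqrt\eta=4^{-n}+3\sqrt\eta$.

Since $2^{-n/2}\le\sqrt\eta$, we have $F_u(A_u')\le6\sqrt\eta$ in every case.

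Set $\sigma_{W,z+W^\perp}=\tilde\sigma_{W,z}/\operatorname{tr}\tilde\sigma_{W,z}$, using a fixed arbitrary state when the trace vanishes. Replacing each $\tilde\sigma_{W,z}$ by $\pi(W)\sigma_{W,z+W^\perp}$ costs at most $6\cdot2^N\sqrt\eta$ in total trace norm. Together with (5), this proves the theorem. ∎

## Appendix C: The memory lower bound

### 1. Sign information in a linear code

Fix a subspace $W\subseteq\mathbb F_2^N$. For $S\subseteq[N]$, let $W_S$ consist of the words of $W$ supported in $S$. Call $S$ *even* if every word of $W_S$ has even weight. A *$p$-random set* contains each coordinate independently with probability $p$.

**Lemma 4 (Collision bound).** *A $1/4$-random set is even with probability at least $2^{-r(W)}$.*

*Proof.* The map $u\mapsto u\cdot u=|u|\bmod2$ is linear, and it vanishes on $W_S\cap(W_S)^\perp$. For each $S$ we can therefore fix $a(S)\in W_S$ such that
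$$a(S)\cdot u=u\cdot u\qquad\text{for all }u\in W_S.$$
There are $2^{r(W)}$ classes in $W/(W\cap W^\perp)$. For independent $1/2$-random sets $S,S'$, the words $a(S)$ and $a(S')$ thus lie in the same class with probability at least $2^{-r(W)}$.

When they do, every $u\in W_{S\setminus S'}$ satisfies
$$u\cdot u=a(S)\cdot u=a(S')\cdot u=0,$$
because $a(S')$ and $u$ have disjoint supports. So $S\setminus S'$ is even. Unconditionally, $S\setminus S'$ is a $1/4$-random set. ∎

Let $\mathcal B_\mu^W$ be the law of $z+W^\perp$ for $z\sim\mathcal B_\mu$.

**Proposition 1 (Sign information).** *There is an absolute constant $C_0$ such that, for all $N$, all $W$ and all $|\mu|\le0.22$,*
$$D(\mathcal B^W_\mu\,\|\,\mathcal B^W_{-\mu})\le C_0\,r(W)\,\mu^2.$$

*Proof.* Put $p=0.24$ and $\beta=\mu/p$, so $|\beta|\le11/12$. Let $\nu$ be the law of a $1/4$-random set conditioned on being even. By Lemma 4, its relative entropy with respect to the unconditioned law is at most $r(W)\ln2$.

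Generate $S\sim\nu$ one coordinate at a time from independent uniform variables $\theta_j\in[0,1]$. Include $j$ in $S$ when $\theta_j<\nu_j$, where $\nu_j$ is its conditional inclusion probability given the earlier coordinates. Let $T=\{j:\theta_j<p\}$, which is a $p$-random set.

Whenever $\nu_j<p$, we have $\operatorname{kl}(\nu_j\|\tfrac14)\ge\operatorname{kl}(p\|\tfrac14)>0$. The chain rule gives
$$\mathbb E|T\setminus S|=\sum_j\mathbb E(p-\nu_j)_+\le\frac{p\sum_j\mathbb E\operatorname{kl}(\nu_j\|\tfrac14)}{\operatorname{kl}(p\|\tfrac14)}\le\frac{p\ln2}{\operatorname{kl}(p\|\tfrac14)}\,r(W).\tag{6}$$

Given $(S,T)$, let $z^\pm$ have independent bits, with bias $\pm\beta$ on $T$ and bias zero elsewhere. Averaging over $(S,T)$ gives $z^\pm\sim\mathcal B_{\pm\mu}$.

Since $S$ is even, its indicator vector lies in $(W_S)^\perp=W^\perp+\mathbb F_2^{[N]\setminus S}$. Hence some $v\in W^\perp$ equals one on all of $S$. The words $z^-$ and $z^-+v$ have the same coset. Given $(S,T)$, the laws of $z^+$ and $z^-+v$ are product distributions. They can differ only on coordinates in $T\setminus S$, and each such coordinate contributes at most $\kappa(|\beta|)$ to their relative entropy.

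Data processing and joint convexity now give
$$D(\mathcal B^W_\mu\|\mathcal B^W_{-\mu})\le\kappa(|\beta|)\,\mathbb E|T\setminus S|.$$
Apply (6) and $\kappa(|\beta|)\le24\mu^2/p^2$. ∎

### 2. Proof of Theorem 1

Put $\mu=1.1\epsilon$, $\alpha=\delta/M$, $m=\lfloor12N_{\rm late}/M\rfloor$ and $n'=n-M+1\ge n/2$.

**Defining the state and the analyst.** Choose a uniformly random Clifford unitary $U$ and independent uniform signs $s_1,\dots,s_M$. Set
$$P_j=UZ_jU^\dagger,\qquad\rho=2^{-n}\prod_{j=1}^M(I+s_j\mu P_j).$$
The analyst asks $P_1,\dots,P_M$ in order. To ask a signed Pauli $-Q$, it asks $Q$ and negates the answer. Let $\hat s_j$ be the sign of answer $j$, with zero counted as positive. Since $\operatorname{tr}(P_j\rho)=s_j\mu$ and $\mu>\epsilon$, all these signs are correct with probability at least $1-\delta$.

**Isolating one query.** Choose $t\in[M]$ uniformly and independently. Define $\hat s=\hat s_t$ if all earlier signs are correct and stage $t$ draws at most $m$ copies. Otherwise define $\hat s=\bot$.

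The event $\hat s=-s_t$ requires $t$ to be the position of the first wrong sign. Also, at most $M/12$ of the stages $1,\dots,M$ draw more than $m$ copies. Therefore
$$\Pr[\hat s=s_t]\ge1-\delta-\tfrac1{12}\ge\tfrac7{12},\qquad\Pr[\hat s=-s_t]\le\alpha.\tag{7}$$

**Reduction to an encoder.** Suppose we are given copies of the $n'$-qubit state $\rho_{P,s\mu}$, where $P\ne I$ and $s=\pm1$ are uniform. Choose $t$, the signs $s_j$ for $j\ne t$, and a uniformly random $n$-qubit Clifford $V$. To each copy, append $M-1$ qubits labelled by $j\ne t$, in the states $(I+s_j\mu Z)/2$, and then apply $V$. Set
$$P_j=VZ_jV^\dagger\quad(j\ne t),\qquad P_t=VPV^\dagger,\qquad s_t=s,$$
where $Z_j$ now acts on appended qubit $j$.

For fixed $P$ and $t$, the observables before conjugation are $M$ independent commuting Paulis. The Clifford group acts transitively on such lists. The state and queries thus have exactly the distribution defined above, independently of $t$.

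Running stages $0,\dots,t-1$ requires knowledge of neither $P$ nor $s$. These stages define a $q$-qubit encoder on $N$ copies of $\rho_{P,s\mu}$. It discards unused copies and records the earlier answers and all our random choices. To compute $\hat s$, we need only its output, the Pauli $P$, and $m$ further copies, since we abort stage $t$ if it asks for more. Each further copy can be prepared from $P$ and an independent bit of bias $s\mu$.

Consequently, $\hat s$ is produced by a fixed procedure from $\mathcal V(z)$, with $z\sim\mathcal B_{s\mu}$, and from $m$ further bits of bias $s\mu$. Compare two experiments, in which the uniform sign $s$ is accompanied by data of bias $s\mu$ or of bias $-s\mu$. By (7), the test $\hat s=s$ accepts the first with probability at least $7/12$ and the second with probability at most $\alpha$.

**Controlling the simulation error.** First apply Lemma 1 to all $N+m\le13N$ bits. This gives
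$$c_0\ln(1/\alpha)\le13N\kappa(0.22)\le2N\le2cn.$$
In particular $N\ge1$, so $n\ge1/c$. Apply Theorem 4 on $n'$ qubits with $\gamma=1/2$. For sufficiently small $c$, its error is at most
$$5\cdot2^{cn-n/8}\le\tfrac1{10}e^{-2cn/c_0}\le\alpha/10.\tag{8}$$

**Conclusion.** Replace $\mathcal V(z)$ by its simulation. The two acceptance probabilities become at least $7/12-1/30=0.55$ and at most $1.1\alpha$. The simulated view is prepared from $W$ and $z+W^\perp$, where $W$ is independent of $(s,z)$ and $r(W)\le2q/n'\le4q/n$. Lemma 1 and Proposition 1 give
$$c_0\ln(M/\delta)\le\frac{4C_0q}{n}\mu^2+24m\mu^2.$$
Substituting $\mu=1.1\epsilon$ and $m\le12N_{\rm late}/M$ proves the theorem. ∎

### 3. Proof of Corollary 1

Take $c_1=c/2$ and suppose $q\le c_1n\ln(M)/\epsilon^2$. If $N>cn$, then $N=\Omega(M\log M)$ by the assumption on $n$. Otherwise, Theorem 1 gives $N\ge N_{\rm late}\ge c_1M\ln(M)/\epsilon^2$. Measuring each query on $\mathcal O(\log(M)/\epsilon^2)$ fresh copies attains this order with $q=0$.

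For $q\ge C_1n\ln(M)/\epsilon^2$, the algorithms of [1] and [3] fit in memory by (1). They give the adaptive and non-adaptive upper bounds, respectively. The adaptive lower bound is [10, Theorem 2], which gives $N=\Omega(\sqrt{\min\{n,M\}})$ for $\epsilon<1/4$ with unrestricted memory. It covers late copies because such a mechanism can store all its copies from the start. ∎

## Appendix D: One logical copy

### 1. Upper bound in Theorem 2

**Magnitudes.** Use adaptive Bell sampling with $\theta=0.005$ and failure probability $1/6$. If the estimate of $\operatorname{tr}(P\rho)^2$ is at most $0.635$, answer $0$. When the estimate is accurate, this answer has error at most $4/5$. Otherwise an accurate estimate implies $|\operatorname{tr}(P\rho)|>0.79$, and it suffices to answer with the correct sign.

**Encoding.** Take $L$ further copies, where $L\ge3$ is odd. On the even-weight subspace of $\mathbb F_2^L$, the dot product is a nondegenerate alternating form. Choose a uniformly random self-orthogonal subspace $\mathcal C$ of dimension $(L-1)/2$. The symplectic group is transitive on nonzero even-weight words, so
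$$\Pr[v\in\mathcal C]\le2^{-(L-1)/2}\qquad\text{for every }v\ne0.\tag{9}$$

In stage $0$, measure all operators $Q^u$ with $Q$ a Pauli and $u\in\mathcal C$. They commute and have $n(L-1)$ independent generators. Each joint eigenspace has dimension $2^n$. Record the outcome and store the remaining state in $n$ qubits.

**Answering a query.** The observables $P^u$ with $u\in\mathcal C^\perp$ determine the coset $z+\mathcal C$, where $z$ is the word of $P$-outcomes on the $L$ copies. Perform the two-outcome projective measurement that asks whether this coset contains a word of weight at most $0.108L$. Answer $+1$ if it does, and $-1$ otherwise.

This measurement commutes with the stage-$0$ measurement. It therefore preserves the stored eigenspace. Its outcome distribution on the freshly encoded state is the same as on $\rho^{\otimes L}$.

**Error for one query.** If $\operatorname{tr}(P\rho)>0.79$, each bit of $z$ equals one with probability below $0.105$. By Hoeffding's inequality, $|z|\le0.108L$ except with probability $e^{-\Omega(L)}$, and then the answer is correct.

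If $\operatorname{tr}(P\rho)<-0.79$, then similarly $|z|\ge0.892L$ except with probability $e^{-\Omega(L)}$. The binary entropy of $0.108$ is below $0.494$, so at most $2^{0.494L}$ words have weight at most $0.108L$. The word $z$ is independent of $\mathcal C$. By (9), the coset of such a heavy $z$ contains one of these words with probability at most $2^{0.494L-(L-1)/2}$. In both cases the error, averaged over $\mathcal C$, is $e^{-\Omega(L)}$.

**Adaptive queries.** Consider the ideal interaction in which every sign measurement is replaced by the true sign. Its transcript is independent of $\mathcal C$ and of the $L$ copies. Its Bell estimates are all accurate with probability at least $5/6$.

Fix the analyst's randomness and all data and randomness of the Bell procedure for such a successful run. The real interaction follows the ideal one until a sign measurement errs. By the quantum union bound, this happens with probability at most $4Me^{-\Omega(L)}$, which is at most $1/6$ for a suitable $L=\mathcal O(\log(2M))$. The total failure probability is at most $1/3$, and $N=\mathcal O(\sqrt M)$. ∎

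### 2. Lower bound in Theorem 2

If $q<(1-\gamma)n$, every subspace supplied by Theorem 4 has $r(W)=0$. All its words then have even weight, so the all-one word $\mathbf 1$ lies in $W^\perp$. Thus $\mathcal V(0)$ and $\mathcal V(\mathbf 1)$ have the same simulation, and their trace distance is at most $10\cdot2^{N-\gamma n/2}$.

These are the views for the states $(I\pm P)/d$. An $(\epsilon,1/3)$-accurate mechanism with $\epsilon<1$ identifies the sign with probability at least $2/3$ on each. Their trace distance is therefore at least $1/3$, which gives $N\ge\gamma n/2-\log_230\ge\gamma n/2-5$. ∎

## Appendix E: Magnitudes

*Proof of Theorem 3.* Put $\mu=3\epsilon$ and $\alpha=\delta/M$. Given a uniform $P\ne I$, place it at a uniform position $t$ in an otherwise uniformly random list of $M$ distinct nonidentity Paulis. Run the mechanism on this list, and accept if answer $t$ is the only answer exceeding $\epsilon$.

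On $\rho_{P,\mu}$, the true magnitudes are $3\epsilon$ at position $t$ and zero elsewhere. The test therefore accepts with probability at least $2/3$. On $I/d$, acceptance requires an error, and $t$ is independent of the list and the answers. The test then accepts with probability at most $\alpha$.

Lemma 1 gives $c_0\ln(1/\alpha)\le D(\mathcal B_\mu\|\mathcal B_0)\le N\le cn$. As in (8), Theorem 4 with $\gamma=1/2$ simulates stage $0$ with error at most $\alpha/10$. Since $q=0$, every resulting subspace satisfies $W\subseteq W^\perp$. A second application of Lemma 1 gives
$$c_0\ln(M/\delta)\le\max_{W\subseteq W^\perp}D(\mathcal B_\mu^W\|\mathcal B_0^W).\tag{10}$$

The density of $\mathcal B_\mu^W$ with respect to the uniform law $\mathcal B_0^W$ is $\sum_{u\in W}\mu^{|u|}(-1)^{u\cdot z}$. By Jensen's inequality and Parseval's identity,
$$D(\mathcal B_\mu^W\|\mathcal B_0^W)\le\ln\sum_{u\in W}\mu^{2|u|}.$$
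All words of $W$ have even weight. The supports of distinct words of weight $2k$ intersect in one of the $k$ sizes $0,2,\dots,2k-2$. By the Ray-Chaudhuri–Wilson theorem there are at most $\binom Nk$ such words. The sum is therefore at most $(1+\mu^4)^N$, and (10) yields $c_0\ln(M/\delta)\le N\mu^4=81N\epsilon^4$. ∎
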